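# Rank and Ear Decompositions from a Port Oracle by Deleting One Element at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a connected matroid on $n\ge 2$ elements, accessible only through its *port oracle* at an element $e$, which tells whether a set includes a circuit through $e$. Coullard and Hellerstein showed how to construct an ear decomposition whose circuits all contain $e$ with $O(n^2)$ queries and $O(n^3)$ time, and how to test a set for independence with $O(n^4)$ queries and $O(n^5)$ time. We give a short proof of both results. It rests on one loop that deletes the elements of a set one at a time and observes whether the rank falls. Run on all elements other than $e$, the loop finds circuits through $e$ that cover the matroid. Run again, it computes the rank of any given set. In the same unit-cost model, each of the two problems is solved with $O(n^2)$ queries and $O(n^2)$ time. The same bounds follow for learning binary matroid port functions with membership queries.

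## 1 Introduction

Fix an element $e$ of a matroid $M$. The circuits through $e$ make up the *port* of $M$ at $e$, and a *port oracle* answers whether a given set includes one of them. Lehman [7] proved that a connected matroid is determined by its port. Coullard and Hellerstein [5] made this theorem effective by giving two polynomial algorithms for a connected matroid on $n$ elements presented by a port oracle.

Their first algorithm builds an $e$-based ear decomposition, using $O(n^2)$ queries and $O(n^3)$ time. To find each new circuit, it sets up a family of test sets, reduces them in an interleaved fashion, and keeps a lexically least outcome. Their second algorithm decides whether a set is independent, using $O(n^4)$ queries and $O(n^5)$ time. It recurses on two minors and computes up to two ear decompositions in every call.

We prove both results by taking the problems in the opposite order. Given a circuit through $e$ that meets a set $A\subseteq E(M)-\{e\}$, one greedy reduction and one more query reveal, for some $a\in A$, whether deleting $a$ lowers the rank of $A$. Repeating this step computes the rank of $A$, provided we never run out of known circuits that meet what is left. The main observation is that the loop supplies these circuits itself. If we start with all elements other than $e$ and record the circuits encountered, then the loop can stop early only if $M$ is disconnected. Once the recorded circuits cover $M$, each ear costs two greedy scans.

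No test sets, lexical comparisons, recursion or circuit elimination are needed. For connected $M$, both algorithms are deterministic and take $O(n^2)$ queries and $O(n^2)$ time in the model of [5].

Section 2 discusses earlier work. Sections 3 and 4 fix the terminology and the model of computation. Section 5 treats independence, Section 6 treats ear decompositions, and Section 7 contains concluding remarks.

## 2 Ports in learning theory and secret sharing

A *binary matroid port* (BMP) function is the monotone boolean function computed by a port oracle of a binary matroid, with one variable for each element other than $e$. To *learn it with membership queries* is to produce a representation of it by asking for its values at chosen points. Polynomial learning algorithms were found for monotone read-once formulas by Angluin, Hellerstein and Karpinski [1], and for ports of graphic matroids by Raghavan and Schach [9]. Coullard and Hellerstein extended these results to all BMP functions by noting that an ear decomposition yields a basis of the circuit space. We use that idea in Corollary 6.1. We also take from [5] the greedy reduction procedure, including the device of trying one group of elements before the rest.

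Ports also arise as the access structures of ideal secret sharing schemes, by a theorem of Brickell and Davenport [4]. The closest antecedent of our argument is Blakley and Kabatianskii's extension of that theorem [3], in the form given by Csirmaz [6, Theorem 18]. That proof enlarges a set $A$ by as few elements as possible so that it spans $e$. It then reads off from the port whether a suitable element of $A$ contributes to the rank. Lemma 5.2 below is this step, with a greedy choice in place of a minimum one.

The proof in [6] is not concerned with queries. It is free to pick a circuit through $e$ and a prescribed element, whereas an oracle algorithm has to find one. What we add is Proposition 5.1, which shows that the step itself finds these circuits, and Lemma 6.1, which turns them into ears.

## 3 Matroid definitions

Throughout, $M$ is a matroid with ground set $E$ and rank function $r$. We put $n=|E|$, fix $e\in E$, and put $V=E-e$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X-\{x\}$. The symbol $\subset$ denotes proper inclusion.

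A set $X$ *spans* $x$ if $r(X+x)=r(X)$. We use the following textbook facts [8, Chapters 1 and 4].

- If $X$ spans $x$, so does every superset of $X$. Adding to $X$ any number of elements that it spans leaves its rank unchanged.
- For $x\notin X$, the set $X$ spans $x$ exactly when $X+x$ includes a circuit through $x$.
- We have $r(S)+r(E-S)=r(E)$ exactly when no circuit meets both $S$ and $E-S$. The matroid is *connected* if this happens only for $S=\emptyset$ and $S=E$.

Call $X\subseteq V$ *qualified* if it spans $e$. One port query, on $X+e$, decides whether $X$ is qualified. A minimal qualified set is a *minterm*. Thus $P\subseteq V$ is a minterm exactly when $P+e$ is a circuit.

Unless we say otherwise, $M$ is connected and $n\geq 2$. Then $e$ is neither a loop nor a coloop, so $\emptyset$ is unqualified and $V$ is qualified. (When $n=1$, a single query determines $M$.)

An *ear decomposition* is a sequence of circuits $C_1,\dots,C_m$ with union $E$ such that, for each $i\ge2$ and $K=C_1\cup\dots\cup C_{i-1}$:

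E1. $C_i$ meets both $K$ and $E-K$; and

E2. no circuit $D$ that meets both $K$ and $E-K$ has $D-K\subset C_i-K$.

It is *$e$-based* if every $C_i$ contains $e$.

## 4 Computational model

As in [1, 5], we use a unit-cost random access machine. A query is a bit string in memory and is answered in constant time. Writing a new query takes $O(n)$ time, and changing one bit of the previous query takes constant time. Hence a scan that tries to insert or delete each element of a set in turn costs $O(n)$ queries and $O(n)$ time.

Sets are stored as bit arrays. With a list of minterms we keep, for each element of their union, a pointer to one listed minterm containing it. Appending a minterm then takes $O(n)$ time, and so does finding a listed minterm that meets a given set.

## 5 Computing Rank with a Port Oracle

We start with greedy reduction, arranged so that the elements of a preferred set $A$ are tried last.

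**Procedure Reduce$(A,B)$**

> **Input:** Sets $A,B\subseteq V$ with $A\cup B$ qualified.
> **Output:** A minterm contained in $A\cup B$.
>
> Set $S:=A\cup B$.
> For each $x\in B-A$, and afterwards for each $x\in A$: if $S-x$ is qualified, delete $x$ from $S$.
> Return $S$.

The output is qualified. It is minimal because each surviving element could not be deleted even from a superset of the output.

**Lemma 5.1** *Let $Q=\mathrm{Reduce}(A,B)$ and $Z=Q-A$. Then $(A\cup Z)-z$ is unqualified for every $z\in Z$, and*
$$r(A'\cup Z')=r(A')+|Z'|\qquad\text{for all } A'\subseteq A,\ Z'\subseteq Z.$$

**Proof.** When $z\in Z$ was tried, $S$ contained $A\cup Z$ and $S-z$ was unqualified. So $(A\cup Z)-z$ is unqualified. Since $A\cup Z$ is qualified, $z$ is not spanned by $(A\cup Z)-z$, nor by any subset of it. Therefore, if the elements of $Z'$ are added to $A'$ one at a time, each raises the rank. □

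**Lemma 5.2** *With $Q$ and $Z$ as above, let $a\in Q\cap A\subseteq A'\subseteq A$. Then $r(A')-r(A'-a)$ is $0$ if $(A'\cup Z)-a$ is qualified, and is $1$ otherwise.*

**Proof.** Put $S=A'\cup Z$. The set $S+e$ includes the circuit $Q+e$, which contains both $e$ and $a$. Deleting either of these two elements from $S+e$ preserves its rank, so $r(S)=r((S-a)+e)$. By Lemma 5.1,
$$r(A')-r(A'-a)=r(S)-r(S-a)=r((S-a)+e)-r(S-a).$$
The right side is $0$ if $S-a$ is qualified, and is $1$ otherwise. □

The next procedure repeats this step for as long as it can, and records the minterms it encounters.

**Procedure Peel$(A,\mathcal P)$**

> **Input:** A set $A\subseteq V$ and a list $\mathcal P$ of minterms.
> **Output:** An integer $\rho$ and the enlarged list $\mathcal P$.
>
> Set $\rho:=0$. While some $P\in\mathcal P$ meets $A$, do the following:
>
> 1. Append $Q:=\mathrm{Reduce}(A,P)$ to $\mathcal P$, and choose $a\in Q\cap A$.
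> 2. Let $T:=(A\cup Q)-a$. If $T$ is qualified, append $\mathrm{Reduce}(\emptyset,T)$ to $\mathcal P$. Otherwise increase $\rho$ by $1$.
> 3. Delete $a$ from $A$.

The element $a$ exists, since otherwise $Q\subseteq P-A\subset P$, contrary to the minimality of $P$. There are at most $|A|$ rounds, and each costs $O(n)$ queries and time.

**Proposition 5.1** *Run Peel on a set $A_0$, and let $U$ be the union of the minterms on the final list. Then*
$$\rho=r(A_0)-r(A_0-U)\qquad\text{and}\qquad \rho=r(A_0\cap U).$$

**Proof.** Every deleted element lies in $U$, and at termination $A$ is disjoint from $U$. So $A$ shrinks from $A_0$ to $A_0-U$, while $A\cap U$ shrinks from $A_0\cap U$ to $\emptyset$. It suffices to show that in each round the increase in $\rho$ equals both the drop in $r(A)$ and the drop in $r(A\cap U)$.

For $r(A)$, this is Lemma 5.2 with $A'=A$.

For $r(A\cap U)$, apply the lemma with $A'=A\cap U$, which is allowed because $Q\subseteq U$. The set that decides the drop is now $T\cap U$. If $T$ is unqualified, so is $T\cap U$. If $T$ is qualified, Step 2 lists a minterm contained in $T$, so $T\cap U$ is qualified as well. The two drops are therefore equal. □

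Call a list of minterms a *cover* if its union is $V$.

**Corollary 5.1** *Run on $V$ with the single minterm $\mathrm{Reduce}(\emptyset,V)$ as its initial list, Peel returns a cover. This takes $O(n^2)$ queries and time.*

**Proof.** Proposition 5.1 gives $r(V)=r(U)+r(V-U)$. Both $U$ and $V$ span $e$, so
$$r(E)=r(U+e)+r(E-(U+e)). \tag{1}$$
Since $M$ is connected, $U+e=E$. □

**Rank Algorithm**

> **Input:** A port oracle at $e$ for a connected matroid $M$, and a set $A\subseteq E$.
> **Output:** $r(A)$.
>
> 1. Compute a cover $\mathcal P$ by Corollary 5.1.
> 2. Let $\rho$ be the integer returned by Peel$(A-e,\mathcal P)$.
> 3. If $e\in A$ and $A-e$ is unqualified, return $\rho+1$. Otherwise return $\rho$.

**Theorem 5.1** *Let $M$ be a connected matroid on $n\ge2$ elements, given by a port oracle at $e$. The Rank Algorithm computes $r(A)$, and so decides whether $A$ is independent, with $O(n^2)$ queries and $O(n^2)$ time.*

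**Proof.** In Step 2 we have $U=V$, so $\rho=r(A-e)$ by Proposition 5.1. Step 3 accounts for $e$. The set $A$ is independent exactly when $r(A)=|A|$. The cost is that of two runs of Peel and $O(n)$ further queries and time. □

In particular, the port determines $M$, which is Lehman's theorem.

## 6 Building an $e$-Based Ear Decomposition

Suppose the circuits chosen so far have union $K$. A cover supplies a minterm $P$ that leaves $K$, but $P-K$ may be too large to satisfy E2. The remedy is to reduce $P$ against a maximal unqualified subset of $K-e$.

**Lemma 6.1** *Let $e\in K\subset E$, and let $P$ be a minterm not contained in $K$. Then $P\cap K$ extends to a maximal unqualified subset $H$ of $K-e$. For any such $H$, put $L=\mathrm{Reduce}(H,P)-K$. Then $L\ne\emptyset$ and*
$$r(K\cup L')=r(K)+|L'|\qquad\text{for every } L'\subset L. \tag{2}$$
*Consequently, no circuit $D$ has $\emptyset\ne D-K\subset L$.*

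**Proof.** The set $P\cap K$ is a proper subset of a minterm, so it is unqualified and $H$ exists. Since $P\cap K\subseteq H$, we have $L=\mathrm{Reduce}(H,P)-H$. This set is nonempty because $H$ is unqualified.

For $x\in K-(H+e)$, the set $H+x$ is qualified, and hence
$$r(H+x+e)=r(H+x)\le r(H)+1=r(H+e).$$
So $H+e$ spans all of $K$, and $r(K)=r(H)+1$. If $L'\subset L$, then by Lemma 5.1 the set $H\cup L'$ is unqualified and has rank $r(H)+|L'|$. Therefore
$$r(K\cup L')=r((H\cup L')+e)=r(H)+|L'|+1=r(K)+|L'|.$$

Finally, suppose a circuit $D$ has $\emptyset\neq L'=D-K\subset L$. Any element of $L'$ is then spanned by the rest of $K\cup L'$. This gives $r(K\cup L')<r(K)+|L'|$, contradicting (2). □

**Ear Algorithm**

> **Input:** A port oracle at $e$ for a connected matroid $M$.
> **Output:** An $e$-based ear decomposition of $M$.
>
> Compute a cover $\mathcal P$ by Corollary 5.1, and set $K:=\{e\}$.
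> While $K\ne E$, do the following:
>
> 1. Choose $P\in\mathcal P$ that meets $E-K$, and set $H:=P\cap K$.
> 2. For each $x\in K-e$: if $H+x$ is unqualified, add $x$ to $H$.
> 3. Output $C:=\mathrm{Reduce}(H,P)+e$, and set $K:=K\cup C$.

**Theorem 6.1** *Let $M$ be a connected matroid on $n\ge2$ elements, given by a port oracle at $e$. The Ear Algorithm finds an $e$-based ear decomposition of $M$ with $O(n^2)$ queries and $O(n^2)$ time.*

**Proof.** Supersets of qualified sets are qualified, so the single scan in Step 2 makes $H$ a maximal unqualified subset of $K-e$. Each output $C$ is a circuit through $e$, and so it meets $K$. By Lemma 6.1 it also meets $E-K$ and satisfies E2. From the end of the first round on, $K$ is the union of the circuits output so far. As $K$ grows in every round, there are fewer than $n$ rounds, and each costs $O(n)$ queries and time. □

Connectivity was needed only to conclude from (1) that $U=V$. Suppose $M$ is any matroid in which $e$ is neither a loop nor a coloop. Then (1) still holds, so no circuit meets both $U+e$ and its complement. Also, every element of $U$ shares a circuit with $e$. Thus $U+e$ is the component of $e$, and both algorithms apply to the restriction of $M$ to that component.

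**Corollary 6.1** *A BMP function of $n-1$ variables can be learned with $O(n^2)$ membership queries and $O(n^2)$ time. The representation obtained can be evaluated in polynomial time.*

**Proof.** Queries on $\emptyset$ and $V$ detect a constant function. Otherwise, pass to the component of $e$, which contains all the minterms, and run the Ear Algorithm. We may thus assume that $M$ is connected. Let $W$ be the null space of a matrix representing $M$ over GF(2). It has dimension $|E|-r(E)$ and contains the incidence vector of every circuit.

The incidence vectors of the output circuits are linearly independent, since each circuit has an element in no earlier one. In each round $r(K\cup L)=r(K)+|L|-1$, by (2) and because any element of $L$ is spanned by the rest of $C$. So $|K|-r(K)$ starts at $0$ and rises by one per round. There are therefore $|E|-r(E)$ circuits, and their vectors form a basis of $W$.

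A set $X\subseteq V$ is qualified exactly when some vector of $W$ is $1$ at $e$ and $0$ outside $X+e$. Given the basis, this is decided by solving a linear system over GF(2). □

## 7 Conclusions and an Open Question

Both algorithms of [5] can be replaced by a few greedy scans once a cover is known, and a cover comes from running the rank computation on $V$. The cover has to be found only once. After that, the rank of each further nonempty set $A$ costs $O(n|A|)$ queries and time.

For deterministic learning of BMP functions, the quadratic bound is optimal up to a constant factor. Let $k=\lfloor n/2\rfloor$, and consider the binary matrices $[I_k\mid D]$ with $n$ columns in which the first row and first column of $D$ consist of ones. Each represents a connected matroid, since one fundamental circuit contains the whole basis $I_k$ and every other one meets it. Different choices of $D$ give different fundamental circuits, and hence different ports by Theorem 5.1. There are $2^{(k-1)(n-k-1)}$ choices, so some of them require at least $(k-1)(n-k-1)$ queries.

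This count says nothing about a single independence test. With an independence oracle, Aprile and Ronco [2] find the components of a matroid using $O(n\log n)$ queries. We do not know whether $o(n^2)$ port queries suffice to find a cover of a connected matroid, or to test one set for independence.

## References

[1] D. Angluin, L. Hellerstein, and M. Karpinski, Learning read-once formulas with queries. *J. ACM* **40** (1993) 185–210.

[2] M. Aprile and R. Ronco, Matroid connectedness and component decomposition: breaking the quadratic barrier. arXiv:2611.23624 (2026).

[3] G. R. Blakley and G. A. Kabatianskii, Generalized ideal secret-sharing schemes and matroids. *Problems of Information Transmission* **33** (1997) 277–284.

[4] E. F. Brickell and D. M. Davenport, On the classification of ideal secret sharing schemes. *J. Cryptology* **4** (1991) 123–134.

[5] C. R. Coullard and L. Hellerstein, Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica* **16** (1996) 189–208.

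[6] L. Csirmaz, Secret sharing and duality. arXiv:1909.13663 (2019).

[7] A. Lehman, A solution of the Shannon switching game. *J. Soc. Indust. Appl. Math.* **12** (1964) 687–725.

[8] J. G. Oxley, *Matroid Theory*, second edition. Oxford University Press, Oxford (2011).

[9] V. Raghavan and S. Schach, Learning switch configurations. *Proc. Third Annual Workshop on Computational Learning Theory*, Morgan Kaufmann (1990) 38–51.
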